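\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

\title{A Sharp Gibbs Barrier for Birkhoff Methods\\ in Trajectory Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universal Birkhoff theory for trajectory optimization admits any grid and any basis functions. It holds out both spectral accuracy and controls that are free of the Gibbs phenomenon. This paper determines how far one scheme can deliver both. Consider a scheme with $N$ nodes and positive weights. Let $g$ be the largest overshoot of its optimal control on a family of waypoint problems whose exact control is a unit step. Let $\varepsilon$ bound its state, control and quadrature errors for data that are analytic and bounded by one in a fixed Bernstein ellipse of parameter $\rho$. If $g=0$, the scheme is at best second-order accurate. More generally, put $L=\log_\rho(1/(N^2\varepsilon))$. As $L\to\infty$ with $L/N\to0$, the least overshoot over all grids and all bases is
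\[
(1+o(1))\,\frac{\pi^2}{192}\Big(\frac LN\Big)^2 .
\]
A lower bound of the same form holds when $L$ is proportional to $N$, so geometric convergence forces an overshoot that does not tend to zero. The constant $\pi^2/192$ is attained by well-conditioned schemes for which discretization and dualization commute exactly. These schemes retain their rate of convergence at regular analytic extremals of nonlinear problems with endpoint equality constraints.
\end{abstract}

\section{Introduction}

A Birkhoff method for trajectory optimization represents the state by one boundary value and the nodal values of its derivative \cite{wang,rpb}. The differentiation matrix of a pseudospectral method is thereby replaced by an integration matrix. In \cite{ross}, Ross develops this idea without fixing the grid and without requiring the basis functions to be polynomials. Legendre and Chebyshev implementations are given in \cite{part2}, and flipped Radau grids and aerospace applications are treated in \cite{minnozzi}.

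Two advantages are put forward in \cite{ross}. The first is convergence of infinite order, which is known to occur on Gauss grids under suitable regularity and coercivity assumptions \cite{hhr}. The second, stated in a remark in Section~IV.A of that paper, is that the nodal controls can represent jumps without a Gibbs phenomenon, because they are never interpolated. The nodal controls can indeed take any values. The values that the optimizer gives them, however, are determined by the costates, and these are determined by the Birkhoff matrix. For a simple waypoint problem on a Chebyshev grid, the optimal nodal control has the classical overshoot of about nine percent (Proposition~\ref{prop:cheb}). Since the theory allows every grid and every basis, one may hope that a better choice removes this overshoot at little cost. We determine the cost.

Conflicts between monotonicity and accuracy go back to Godunov's theorem \cite{godunov}. A Runge--Kutta method with nonnegative coefficients has stage order at most two \cite{kraaijevanger}, and nonnegative dense-output weights also restrict the order \cite{ketcheson}. The Gibbs phenomenon for sampling series is studied in \cite{hamm}. The closest earlier result known to us is that of Han \cite{han}. Using a first-moment identity for the error on a step, he shows that self-dual quasi-projections on uniform grids, with compactly supported continuous generators and accuracy order above two, must overshoot. These results show that some violation of monotonicity must occur. They do not give its least possible size, and they do not exclude a spectrally accurate scheme whose overshoot is too small to be seen.

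We use the overshoot $g$ and the error bound $\varepsilon$ defined in Section~\ref{sec:def}, and write $L=\log_\rho(1/(N^2\varepsilon))$. All schemes have positive weights. The results are as follows:
\begin{enumerate}
\item On every grid and for every basis, $g=0$ implies $\varepsilon\ge 2/(39\rho^2(N+1)^2)$. The midpoint scheme attains this order (Theorem~\ref{thm:godunov}).
\item On every grid and for every basis, $g\ge0.049\min\{L/N,1\}^2$ once $L$ and $N$ are large (Theorem~\ref{thm:lower}).
\item When $L\to\infty$ and $L/N\to0$, the least possible overshoot is asymptotic to $(\pi^2/192)(L/N)^2$ (Theorems~\ref{thm:upper} and~\ref{thm:main}).
\item The asymptotically optimal schemes satisfy the integration-by-parts identity of \cite[Theorem~1]{ross} exactly. They converge at the same rate at regular analytic extremals of nonlinear problems with endpoint equality constraints (Theorem~\ref{thm:cmp}).
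\end{enumerate}

Several classical ideas enter the proofs. The lower bound converts an energy into a discrepancy, as in Stolarsky's invariance principle \cite{stolarsky}. The constant comes from an extremal problem for nonnegative band-limited functions with the weight $|x|$, of the kind studied by Holt and Vaaler \cite{holt}. We treat it through Legendre polynomials and Radau quadrature. The construction uses Fej\'er's positive kernels \cite{fejer} and de la Vall\'ee Poussin averaging.

\section{What Is a Gibbs-Free Birkhoff Method?}\label{sec:def}

The time interval is $[-1,1]$, and $N$ is the number of nodes. We write $\PP_m$ for the polynomials of degree at most $m$, $\norm{\cdot}$ for the supremum norm, and $\norm{\cdot}_1$ for the $L^1$ norm. The Legendre and Chebyshev polynomials are $P_k$ and $T_k$.

\begin{definition}\label{def:scheme}
A \emph{scheme} consists of nodes $-1\le\tau_1<\dots<\tau_N\le1$, a real $N\times N$ matrix $B$, and weights $w_j>0$. We put
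\[
K_{ij}:=B_{ij}/w_j,\qquad Qy:=\sum_j w_j\,y(\tau_j),\qquad W:=\operatorname{diag}(w_j).
\]
\end{definition}

A Birkhoff basis $B^a_j(\cdot)$ with positive weights yields a scheme through $B_{ij}=B_j^a(\tau_i)$ and $w_j=B_j^a(1)$. Conversely, if the nodes are interior, every scheme comes from a Birkhoff basis. To see this, choose smooth functions with these values, with $B_j^a(-1)=0$, and with $\dot B_j^a(\tau_i)=\delta_{ij}$.

The direct method of \cite{ross} replaces $\dot x=f(x,u)$ by
\begin{equation}\label{eq:disc}
X_i=x^a+\sum_jB_{ij}V_j,\qquad V_j=f(X_j,U_j),\qquad x^b=x^a+\sum_jw_jV_j .
\end{equation}
A running cost, written as an extra state, is thus evaluated by $Q$. The $b$-form of the Birkhoff matrix has entries $B^b_{ij}=B_{ij}-w_j$. The identity $WB^b+B^TW=0$, on which the covector mapping theorems of \cite{ross} rest, therefore reads
\begin{equation}\label{eq:commute}
K_{ij}+K_{ji}=1\qquad\text{for all }i,j .
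\end{equation}
This is the symplecticity condition for Runge--Kutta methods. See \cite{hager,sanzserna} for its role in optimal control.

\subsection{Two Families of Test Problems}

For the system $\dot x=u$, $x(-1)=0$, consider
\[
(P_v):\ \text{minimize }\int_{-1}^1\big(\tfrac12u^2-vx\big)d\tau,
\qquad
(W_s):\ \text{minimize }\int_{-1}^1\tfrac12u^2\,d\tau-x(s).
\]
The optimal control for $(P_v)$ is $u(\tau)=\int_\tau^1v$. The optimal control for the waypoint problem $(W_s)$ is the step that equals $1$ for $\tau<s$ and $0$ for $\tau>s$. After discretization, both problems are separable quadratic programs in $U$. Their minimizers are
\begin{equation}\label{eq:U}
U_j=\sum_iK_{ij}w_iv(\tau_i)\quad\text{for }(P_v),\qquad\qquad U_j=K_{ij}\quad\text{for }(W_{\tau_i}).
\end{equation}
If some weight were not positive, these programs would have no unique minimizer. This is the reason for the sign condition in Definition~\ref{def:scheme}.

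\begin{definition}
The \emph{overshoot} of a scheme is the smallest $g\ge0$ such that $-g\le K_{ij}\le1+g$ for all $i,j$. The scheme is \emph{Gibbs-free} if $g=0$.
\end{definition}

Fix $\rho>1$. Let $\mathcal A_\rho$ be the set of functions that are real on $[-1,1]$, and analytic and bounded by one in the open ellipse with foci $\pm1$ and sum of semiaxes $\rho$.

\begin{definition}
A scheme has \emph{error at most $\varepsilon$} if, for all $v\in\mathcal A_\rho$ and all $i,j$,
\begin{equation}\label{eq:err}
\Big|\sum_kB_{ik}v(\tau_k)-\int_{-1}^{\tau_i}v\Big|\le\varepsilon,\quad
\Big|\sum_kK_{kj}w_kv(\tau_k)-\int_{\tau_j}^1v\Big|\le\varepsilon,\quad
\Big|Qv-\int_{-1}^1v\Big|\le\varepsilon .
\end{equation}
We denote by $\Gamma(N,\varepsilon)$ the infimum of $g$ over all such schemes with $N$ nodes.
\end{definition}

The three quantities in \eqref{eq:err} are the state error for $\dot x=v$, the error of the optimal control for $(P_v)$, and the quadrature error. We call a scheme \emph{exact on $\PP_m$} if the first and third vanish on $\PP_m$.

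\begin{remark}
The overshoot also occurs in problems with smooth data. Choose a smooth $v\ge0$ with $\int v=1$ that equals $1/w_i$ at $\tau_i$ and vanishes at the other nodes. The exact control for $(P_v)$ then lies in $[0,1]$, while \eqref{eq:U} gives $U_j=K_{ij}$.
\end{remark}

\begin{remark}
The definition asks one scheme to serve every position of the jump. A jump whose position is known beforehand can be placed at a knot, and a control cannot overshoot a bound that is imposed as a constraint. Our lower bounds do not concern these two situations.
\end{remark}

\subsection{The Overshoot of a Polynomial Basis}

\begin{proposition}\label{prop:cheb}
Take the polynomial Birkhoff basis on the Chebyshev--Gauss grid with $N$ odd, and let $\tau_i=0$. As $N\to\infty$, the discrete optimal control for $(W_0)$ satisfies
\[
U_{i+1}\to\frac12-\frac1\pi\int_0^\pi\frac{\sin y}y\,dy=-0.0894\ldots
\]
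\end{proposition}

\begin{proof}
Write $\tau=-\cos\theta$ and $\theta_j=(j-\frac12)\pi/N$. The $j$th Lagrange polynomial is $[D(\theta-\theta_j)+D(\theta+\theta_j)]/N$, where $D(x)=\sin((N-\frac12)x)/(2\sin(x/2))$. Take $j=i+1$, so that $\theta_j=\pi/2+\pi/N$. Multiply by $\sin\theta$ and integrate over $[0,\pi/2]$ to obtain $B_{ij}$, and over $[0,\pi]$ to obtain $w_j$.

On $[0,\pi]$, the functions
\[
\frac{\sin\theta}{2\sin((\theta+\theta_j)/2)}\qquad\text{and}\qquad
\frac{\sin\theta}{2\sin((\theta-\theta_j)/2)}-\frac{\sin\theta_j}{\theta-\theta_j}
\]
are bounded in $C^1$, uniformly in $N\ge3$. Their oscillatory integrals therefore tend to zero. What remains gives $NB_{ij}\to\int_\pi^\infty y^{-1}\sin y\,dy$ and $Nw_j\to\pi$. Now use \eqref{eq:U}.
\end{proof}

\section{Foundations of the Overshoot Bound over an Arbitrary Grid}

We first pass from analytic functions to polynomials. Put $\err(p):=Qp-\int_{-1}^1p$. For $m\ge1$ and $\eta>0$, consider the conditions
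\begin{equation}\label{eq:moment}
\max_i\Big|\sum_jB_{ij}p(\tau_j)-\int_{-1}^{\tau_i}p\Big|\le\eta\norm p\quad(p\in\PP_m),\qquad
|\err(p)|\le\eta\norm p\quad(p\in\PP_{2m}).
\end{equation}
Bernstein's lemma states that a polynomial $p\in\PP_m$ is bounded by $\rho^m\norm p$ in the ellipse. Hence \eqref{eq:err} implies \eqref{eq:moment} with $\eta=\rho^{2m}\varepsilon$. The next lemma halves this exponent. It is a quantitative form of a familiar relation among the Runge--Kutta simplifying assumptions.

\begin{lemma}\label{lem:moment}
A scheme with error at most $\varepsilon\le1$ satisfies \eqref{eq:moment} with $\eta=136(m+1)^5\rho^m\varepsilon$.
\end{lemma}

\begin{proof}
Put $\eta_0=\rho^m\varepsilon$. On $\PP_m$, all three errors in \eqref{eq:err} are at most $\eta_0\norm p$. Also, $\sum_jw_j\le3$.

For $p,q\in\PP_m$, let $\bar p(\tau)=\int_{-1}^\tau p$ and $\hat q(\tau)=\int_\tau^1q$. The sum $\sum_{i,j}w_iq(\tau_i)B_{ij}p(\tau_j)$ is within $3\eta_0\norm p\norm q$ of both $Q(q\bar p)$ and $Q(p\hat q)$. Since $(\bar p\hat q)'=p\hat q-q\bar p$ has integral zero,
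\[
|\err((\bar p\hat q)')|\le6\eta_0\norm p\norm q .
\]
Take $p=T_k'$ and $q=T_l'$ with $k,l\le m+1$. Then $(T_kT_l)'=-(\bar p\hat q)'+p+(-1)^kq$, and $\norm{T_k'}=k^2$. Hence $|\err((T_kT_l)')|\le8\eta_0(m+1)^4$. The identities $T_{2k}=2T_k^2-1$ and $T_{2k+1}=2T_kT_{k+1}-T_1$ now give
\[
|\err(T_j')|\le17\eta_0(m+1)^4\qquad(j\le2m+1).
\]
Finally, if $p\in\PP_{2m}$, then $\bar p$ has degree at most $2m+1$, and its Chebyshev coefficients are at most $4\norm p$ in modulus. Summing over them completes the proof.
\end{proof}

\begin{definition}
A \emph{test kernel of order $m$} is a function $F(s,t)=\langle\Psi(s),\Psi(t)\rangle$ that is nonnegative on $[-1,1]^2$, where $\Psi$ is a finite vector of polynomials in $\PP_{m-1}$. For an interval $I\subset[-1,1]$, we put
\[
\En_0:=\iint_{[-1,1]^2}|s-t|F(s,t)\,ds\,dt,\qquad
S(I):=\frac1{2|I|}\iint_{I^2}\Big|\int_a^b\Psi(t)\,dt\Big|^2da\,db .
\]
\end{definition}

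\begin{lemma}[Energy Lemma]\label{lem:energy}
Let \eqref{eq:moment} hold with $\eta\le1$, and let $g\le1/2$. Let $F$ be a test kernel of order $m$, and let $\mathcal I$ be a finite family of disjoint open intervals in $[-1,1]$ that contain no node. Then
\begin{equation}\label{eq:energy}
g\,\En_0\ \ge\ \sum_{I\in\mathcal I}S(I)-13\,\eta\norm F .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_0$ be Lebesgue measure on $[-1,1]$, let $\mu=\sum_jw_j\delta_{\tau_j}$, and let $\sigma=\mu-\mu_0$. Define the symmetric bilinear form
\[
\En(\nu,\nu')=\iint|s-t|F(s,t)\,d\nu(s)\,d\nu'(t).
\]
Put $f(s,t)=(s-t)F(s,t)$ and $\Sigma=\sum_{i,j}w_iB_{ij}f(\tau_i,\tau_j)$.

For every real $y$ we have $K_{ij}y\le\max\{y,0\}+g|y|$. Since $f$ is antisymmetric and $F\ge0$, it follows that
\begin{equation}\label{eq:up}
\Sigma\le(\tfrac12+g)\,\En(\mu,\mu).
\end{equation}

Next, $f(\tau_i,\cdot)$ belongs to $\PP_m$ and has norm at most $2\norm F$. The function $s\mapsto\int_{-1}^sf(s,t)\,dt$ belongs to $\PP_{2m}$, has norm at most $2\norm F$, and has integral $\En_0/2$. Using both parts of \eqref{eq:moment} and $\sum_iw_i\le3$, we get
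\begin{equation}\label{eq:low}
\Sigma\ge\tfrac12\En_0-8\eta\norm F .
\end{equation}

It remains to estimate $\En(\mu,\mu)=\En_0+2\En(\sigma,\mu_0)+\En(\sigma,\sigma)$. The function $s\mapsto\int|s-t|F(s,t)\,dt$ also belongs to $\PP_{2m}$ and has norm at most $2\norm F$. Hence $|\En(\sigma,\mu_0)|\le2\eta\norm F$.

For the last term, put $Z(x)=\int_{[-1,x]}\Psi\,d\sigma$ and $z=Z(1)$. Two applications of \eqref{eq:moment} give $|z|^2=\iint F\,d\sigma\,d\sigma\le\eta^2\norm F$. From $|s-t|=\int_{-1}^1(\mathbf 1_{s\le x<t}+\mathbf 1_{t\le x<s})\,dx$, we obtain
\[
\En(\sigma,\sigma)=2\int_{-1}^1\langle Z,z-Z\rangle\,dx=|z|^2-2Y,\qquad Y:=\int_{-1}^1|Z-z/2|^2dx .
\]
Thus $\En(\mu,\mu)\le\En_0+5\eta\norm F-2Y$. Combining this with \eqref{eq:up}, \eqref{eq:low} and $g\le1/2$ yields $g\En_0\ge Y-13\eta\norm F$.

On an interval $I$ without nodes, $Z'=-\Psi$. The integral $\int_I|Z-c|^2$ is smallest when $c$ is the mean of $Z$ over $I$, and its value is then $(2|I|)^{-1}\iint_{I^2}|Z(a)-Z(b)|^2=S(I)$. Hence $Y\ge\sum_IS(I)$.
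\end{proof}

\section{Lower Bounds for All Grids and All Bases}

\subsection{A Second-Order Barrier}

Let $K^0_{ij}$ equal $1$, $\frac12$ and $0$ for $j<i$, $j=i$ and $j>i$ respectively.

\begin{theorem}[Second-Order Barrier]\label{thm:godunov}
Every scheme with $N$ nodes, overshoot $g$ and error at most $\varepsilon$ satisfies
\[
\frac83\,g+13\rho^2\varepsilon\ \ge\ \frac2{3(N+1)^2}.
\]
In particular, $\varepsilon\ge2/(39\rho^2(N+1)^2)$ if $g=0$. There are Gibbs-free schemes that satisfy \eqref{eq:commute} and have error $\mathcal O(N^{-2})$.
\end{theorem}

\begin{proof}
We may assume that $g\le1/2$ and $\rho^2\varepsilon\le1$. Apply Lemma~\ref{lem:energy} with $m=1$, $\eta=\rho^2\varepsilon$ and $F=1$. Here $\En_0=8/3$ and $S(I)=|I|^3/12$. The nodes cut $[-1,1]$ into at most $N+1$ intervals, so $\sum_IS(I)\ge8/(12(N+1)^2)$ by convexity.

For the last assertion, take $\tau_j=-1+(2j-1)/N$, $w_j=2/N$ and $K=K^0$. The composite midpoint rule, with one additional half cell, has error $\mathcal O(N^{-2})$ on $\mathcal A_\rho$.
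\end{proof}

\subsection{The Cost of Higher Accuracy}

A more accurate scheme can be tested with a kernel that is concentrated nearer the diagonal. For $r\ge1$, put
\[
R(x):=\frac1{(r+1)^2}\sum_{k=0}^r(2k+1)P_k(\cos x),\qquad M:=2r+2 .
\]

\begin{lemma}\label{lem:R}
The function $R^2$ is a cosine polynomial of degree $2r$ with nonnegative coefficients. Moreover:
\begin{enumerate}
\item $1\ge R(x)^2\ge1-M^2x^2/16$ for all $x$;
\item $\int_{-\pi}^\pi R^2|\sin x|\,dx=16/M^2$;
\item $M^2\int_{x_0}^\pi R^2dx\to0$ as $r\to\infty$, for each fixed $x_0\in(0,\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $P_k(\cos x)$ has nonnegative cosine coefficients \cite{szego}, and $R(0)=1$. Thus $|R|\le1$ and $R(x)\ge1+R''(0)x^2/2$. From $P_k'(1)=k(k+1)/2$ we find $-R''(0)=r(r+2)/4\le M^2/16$. Item~1 follows from $R^2\ge2R-1$.

Item~2 follows from the orthogonality of the $P_k$. For item~3, the Christoffel--Darboux formula gives
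\[
MR(x)=\frac{2\,(P_r-P_{r+1})(\cos x)}{1-\cos x}.
\]
This is uniformly bounded on $[x_0,\pi]$ and tends to zero pointwise on $[x_0,\pi)$.
\end{proof}

\begin{theorem}[Universal Overshoot Bound]\label{thm:lower}
Fix $\rho>1$. Let $L=\log_\rho(1/(N^2\varepsilon))$ and $\vartheta=\min\{L/N,1\}$. Then, as $\min\{L,N\}\to\infty$,
\begin{equation}\label{eq:lower}
\Gamma(N,\varepsilon)\ \ge\ (1-o(1))\,\frac{\pi^2}{192}\,\vartheta^2\Big(1-\frac{\pi^2\vartheta^2}{240}\Big).
\end{equation}
In particular, $\Gamma(N,\varepsilon)\ge0.049\,\vartheta^2$ for all sufficiently large $L$ and $N$.
\end{theorem}

\begin{proof}
Consider any scheme with error at most $\varepsilon$. We may assume that $g\le1/2$. Fix a small $\delta>0$. All $o(1)$ terms below are uniform over the schemes.

\emph{Step 1: the kernel.} Put $m=\lfloor(1-\delta)\vartheta N\rfloor$. Then $m\to\infty$ and $L-m\ge\delta m$. The number $\eta$ of Lemma~\ref{lem:moment} therefore satisfies
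\begin{equation}\label{eq:eta}
N^2\eta=136(m+1)^5\rho^{m-L}\to0 .
\end{equation}
Write $s=-\cos\theta$ and $t=-\cos\phi$. By the Weierstrass theorem, there is a polynomial $b$, positive on $[-1,1]$ and depending only on $\delta$, such that
\[
b(s)^2\sin^3\theta\le1+\delta\quad\text{on }[0,\pi],\qquad b(s)^2\sin^3\theta\ge1\quad\text{on }[\delta,\pi-\delta].
\]
Take $r=\lfloor(m-1-\deg b)/2\rfloor$. Then $M/m\to1$, and eventually $M\le\vartheta N$. Define
\[
F(s,t)=b(s)b(t)\big[R(\theta-\phi)^2+R(\theta+\phi)^2\big].
\]
By Lemma~\ref{lem:R}, the bracket equals $\sum_{k\le2r}c_kT_k(s)T_k(t)$ with $c_k\ge0$. Hence $F$ is a test kernel of order $m$, and $\norm F\le2\norm b^2$.

\emph{Step 2: the energy.} We have
\[
\En_0=\iint_{[0,\pi]^2}|\cos\theta-\cos\phi|\,F\,\sin\theta\sin\phi\,d\theta\,d\phi .
\]
For the term containing $R(\theta+\phi)^2$, put $x=\theta+\phi$. Then $|\cos\theta-\cos\phi|\sin\theta\sin\phi\le2\sin^3(x/2)$. By periodicity, this term is at most a constant times $\int_{-\pi}^\pi R^2|\sin(x/2)|^3dx$. Splitting the integral at a small $|x|=x_0$ and using items~2 and~3 of Lemma~\ref{lem:R} shows that it is $o(M^{-2})$.

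For the other term, put $x=\theta-\phi$. The region $|x|\ge x_0$ contributes $o(M^{-2})$ by item~3. For $|x|<x_0$, use
\[
|\cos\theta-\cos\phi|=|\sin x|\,\frac{\sin((\theta+\phi)/2)}{\cos(x/2)}.
\]
By items~2 and~3, the densities $M^2R^2|\sin x|/16$ form an approximate identity at $x=0$. Consequently,
\begin{equation}\label{eq:E0}
M^2\En_0\to16\int_0^\pi b(-\cos\theta)^2\sin^3\theta\,d\theta\le16\pi(1+\delta).
\end{equation}

\emph{Step 3: one gap.} Let $I$ be the image of an angular interval $J\subset[\delta,\pi-\delta]$ of length $\ell/M$. We call $\ell$ its scaled length, and suppose that $\ell\le12$. The squared norm in the definition of $S(I)$ is the integral of $F$ over a square, and $F\ge b(s)b(t)R(\theta-\phi)^2\ge0$. The functions $b$ and $\sin\theta$ are constant on $J$ up to factors $1+o(1)$. Changing to angular variables produces the factor $b^2\sin^3\theta\ge1$. Item~1 of Lemma~\ref{lem:R} then gives
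\[
S(I)\ge\frac{1-o(1)}{M^3}\cdot\frac1{2\ell}\iint_{[0,\ell]^2}\Big((y-y')^2-\frac{(y-y')^4}{96}\Big)dy\,dy'
=\frac{1-o(1)}{M^3}\,\psi(\ell),
\]
where $\psi(\ell):=(\ell^3/12)(1-\ell^2/240)$.

\emph{Step 4: all gaps.} The nodes cut $[\delta,\pi-\delta]$ into $N+1$ intervals, some of which may be empty. Their mean scaled length is
\[
\bar\ell=M(\pi-2\delta)/(N+1)\le\pi\vartheta\le\pi .
\]
Let $\psi_0$ be the tangent line to $\psi$ at $\bar\ell$. Since $\psi$ is convex on $[0,6]$, we have $\psi\ge\psi_0$ there. In particular $\psi_0(0)\le0$, and so $\psi_0(\ell)\le\psi'(\bar\ell)\ell\le\pi^2\ell/4$ for all $\ell\ge0$.

Divide each interval of scaled length $\ell>6$ into equal pieces of scaled length in $[6,12]$. On that range, $\psi(y)/y\ge2.55>\pi^2/4$. The values of $\psi$ on these pieces therefore add up to at least $\psi_0(\ell)$. Summing over all $N+1$ intervals gives
\begin{equation}\label{eq:sumS}
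\sum_IS(I)\ge\frac{1-o(1)}{M^3}(N+1)\psi(\bar\ell)\ge(1-o(1))\frac{(\pi-2\delta)^3}{12N^2}\Big(1-\frac{\pi^2\vartheta^2}{240}\Big).
\end{equation}

Insert \eqref{eq:eta}, \eqref{eq:E0} and \eqref{eq:sumS} in \eqref{eq:energy}. Since $M=(1-\delta+o(1))\vartheta N$, we obtain \eqref{eq:lower} up to a factor that tends to one as $\delta\to0$. The last assertion follows from $(\pi^2/192)(1-\pi^2/240)>0.0492$.
\end{proof}

\section{Birkhoff Discretizations with the Least Overshoot}

The matrix $K^0$ has no overshoot, and its leading error is a multiple of a first derivative of the integrand. We cancel this error by a correction whose harmful part is spread as thinly as possible. A second, smaller correction then restores polynomial exactness while preserving \eqref{eq:commute}.

\subsection{Development of the Two Corrections}

\begin{lemma}[Profile Lemma]\label{lem:profile}
For all $\alpha,\beta>0$, there is an odd function $d\in C_c^\infty(\Real)$ with $d\ge-(1+\alpha)$ on $(0,\infty)$ such that
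\[
\Big|\int_\Real d(x)u(x)\,dx+16u'(0)\Big|\le\beta^2\sup_\Real|u|
\]
for every real finite sum $u$ of sinusoids with angular frequencies at most one.
\end{lemma}

\begin{proof}
The $q$-point Radau rule on $[0,1]$ is exact on $\PP_{2q-2}$. It has weight $q^{-2}$ at $0$ and positive weights $c_l$ at interior nodes, which we write as $x_l^2$ with $x_l>0$ \cite{davis}. Define an odd measure on $[-1,1]$ and a functional by
\[
\nu=-\sgn(x)\,dx+\sum_l\frac{c_l}{2x_l}(\delta_{x_l}-\delta_{-x_l}),\qquad
\mathcal L(p)=\int p\,d\nu+\frac{p'(0)}{q^2}.
\]
For $p\in\PP_{4q-2}$, write $p(x)-p(-x)=2x\,p_1(x^2)$. Applying the Radau rule to $p_1$ shows that $\mathcal L(p)=0$. Since the Radau weights add up to one, $|\mathcal L(p)|\le2\norm{p'}$ for every $p\in C^1$. In particular, $|\mathcal L(T_l)|\le2l^2$.

Put $\xi=4q/\sqrt{1+\alpha}$, and choose $a>0$ with $\sinh a<a\sqrt{1+\alpha}$. Normalize $\sup|u|=1$. Then $|u(z)|\le e^{|\operatorname{Im}z|}$ for complex $z$, and $\sup|u'|\le1$ \cite{boas}. The $l$th Chebyshev coefficient of $u(\xi\,\cdot)$ is therefore at most $2e^{\xi\sinh a-la}$ in modulus \cite[Theorem~8.1]{trefethen}. Hence
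\[
|\mathcal L(u(\xi\,\cdot))|\le4\sum_{l\ge4q-1}l^2e^{\xi\sinh a-la},
\]
which decays exponentially in $q$. Multiply by $16q^2/\xi=(1+\alpha)\xi$. For large $q$, this gives
\[
\Big|\int u\,d\tilde\nu+16u'(0)\Big|\le\frac{\beta^2}2,\qquad\text{where}\quad\int u\,d\tilde\nu:=(1+\alpha)\xi\int u(\xi x)\,d\nu(x).
\]
The odd measure $\tilde\nu$ has density $-(1+\alpha)\sgn x$ on $[-\xi,\xi]$, and its atoms on $(0,\infty)$ are positive.

Let $d$ be the convolution of $\tilde\nu$ with an even nonnegative mollifier. If the mollifier is narrow enough, the negative atoms do not reach $(0,\infty)$, so $d\ge-(1+\alpha)$ there. Because $\sup|u'|\le1$, a narrow mollifier also changes $\int u\,d\tilde\nu$ by at most $\beta^2/2$.
\end{proof}

For $0<\alpha\le1$ and $m\ge1$, we use the notation
\[
k=\lceil\alpha m\rceil,\qquad m'=m+2k,\qquad A=2(4+1/\alpha)^2 .
\]

\begin{lemma}[Exactness Lemma]\label{lem:exact}
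Let $Q$ have positive weights and be exact on $\PP_{2m'+1}$. Let $\tilde K$ satisfy \eqref{eq:commute}, and suppose that
\[
e_i(p):=\int_{-1}^{\tau_i}p-\sum_j\tilde K_{ij}w_jp(\tau_j)
\]
satisfies $|e_i(p)|\le\kappa\norm p_1$ for all $i$ and all $p\in\PP_{m'}$. Then there is an antisymmetric matrix $\Delta$ with $|\Delta_{ij}|\le2\kappa A^2$ such that the scheme with $K=\tilde K+\Delta$ is exact on $\PP_m$.
\end{lemma}

\begin{proof}
Fej\'er \cite{fejer} proved that $\sum_{l\le r}\binom{r-l+2}2(2l+1)P_l(x)\ge0$ on $[-1,1]$. By the product formula for Legendre polynomials, it follows that
\[
\Phi_r(s,t):=\sum_{l\le r}\binom{r-l+2}2\big(l+\tfrac12\big)P_l(s)P_l(t)\ge0\qquad\text{on }[-1,1]^2 .
\]
The integral of $\Phi_r$ in either variable is $\binom{r+2}2$. Put
\[
\Pi=k^{-2}\,(\Phi_{m+2k}-2\Phi_{m+k}+\Phi_m),\qquad \Pi_j=\Pi(\cdot,\tau_j)\in\PP_{m'} .
\]
For $l\le m$, the second difference of $\binom{r-l+2}2$ with step $k$ in $r$ equals $k^2$. Hence $\Pi$ reproduces $\PP_m$. The positivity of $\Phi_r$ and the exactness of $Q$ give
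\begin{equation}\label{eq:Pi}
\max\{\norm{\Pi_j}_1,\ Q|\Pi_j|\}\le\frac{2(m'+2)^2}{k^2}\le A,\qquad
\sum_jw_jp(\tau_j)\Pi_j=p\quad(p\in\PP_m).
\end{equation}

Let $p,q\in\PP_{m'}$, and let $\bar p,\bar q$ be their antiderivatives that vanish at $-1$. By \eqref{eq:commute} and the exactness of $Q$,
\begin{equation}\label{eq:compat}
\sum_lw_l\big[q(\tau_l)e_l(p)+p(\tau_l)e_l(q)\big]=Q((\bar p\bar q)')-(Qp)(Qq)=0 .
\end{equation}
Define
\[
Y_{ij}=e_i(\Pi_j),\qquad Z_{ij}=\sum_lw_l\Pi_i(\tau_l)e_l(\Pi_j),\qquad\Delta=Y-Y^T-Z .
\]
By \eqref{eq:compat}, $Z$ is antisymmetric, and so is $\Delta$. By \eqref{eq:Pi}, $|\Delta_{ij}|\le\kappa(2A+A^2)\le2\kappa A^2$. For $p\in\PP_m$, \eqref{eq:Pi} and \eqref{eq:compat} give
\[
\sum_jY_{ij}w_jp(\tau_j)=e_i(p),\qquad
\sum_jZ_{ij}w_jp(\tau_j)=\sum_lw_l\Pi_i(\tau_l)e_l(p)=-\sum_jY_{ji}w_jp(\tau_j).
\]
Thus $\sum_j\Delta_{ij}w_jp(\tau_j)=e_i(p)$, as required.
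\end{proof}

\subsection{Development of the Scheme}

\begin{theorem}[Attainment of the Bound]\label{thm:upper}
For every $\rho>1$ and $\delta>0$, there are positive constants $m_0$, $c_0$ and $C$ with the following property. If $m_0\le m\le c_0N$, then there is a scheme with $N$ interior nodes such that:
\begin{enumerate}
\item it satisfies \eqref{eq:commute} and is exact on $\PP_m$;
\item its overshoot is at most $(1+\delta)(\pi^2/192)(m/N)^2$;
\item its error is at most $Cm^2\rho^{-m}/N^2$;
\item $|K_{ij}-K^0_{ij}|\le C(m/N)^2$, $w_j\le3\pi/N$, and the spectral condition number of $[I,\,-B]$ is less than $9$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<\alpha\le1$, and define $\beta>0$ by $4\beta^2A^2=\alpha/192$. Let $d$ be given by Lemma~\ref{lem:profile}. Put $M=m'+1$ and $h=\pi/N$. Constants may depend on $\alpha$, and in Step~5 also on $\rho$. The symbol $o(1)$ refers to $m\to\infty$ and $m/N\to0$ with $\alpha$ fixed.

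\emph{Step 1: the grid.} Choose a smooth bijection $\varphi$ of $[0,\pi]$ with $0<\varphi'\le1+\alpha$ and with $\varphi'=\beta$ near both endpoints. Put $a=\varphi'\circ\varphi^{-1}$. Choose a smooth function $\chi$ that vanishes near both endpoints and satisfies $0\le\chi\le a$ and $a^2-\chi^2\le\beta^2$. Define
\[
y_j=(j-\tfrac12)h,\qquad\theta_j=\varphi(y_j),\qquad\tau_j=-\cos\theta_j,\qquad w_j^0=h\varphi'(y_j)\sin\theta_j ,
\]
and let $Q^0$ be the quadrature rule with weights $w^0_j$.

For $p\in\PP_{n-1}$, put
\[
f(\theta)=p(-\cos\theta)\sin\theta,\qquad G(y)=f(\varphi(y))\varphi'(y).
\]
Then $w_j^0p(\tau_j)=hG(y_j)$ and $\int_0^\pi|f|=\int_0^\pi|G|=\norm p_1$. The function $f$ is a sine polynomial of degree at most $n$, with coefficients bounded by $\norm p_1$. This fact and Bernstein's inequality in $L^1$ give
\begin{equation}\label{eq:bern}
\norm f\le n\norm p_1,\qquad\norm{f'}\le n^2\norm p_1,\qquad\norm{G^{(l)}}_1\le Cn^l\norm p_1\quad(l\le3).
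\end{equation}
We also have
\[
G'(y)=a(\theta)^2f'(\theta)+\varphi''(y)f(\theta),\qquad\theta=\varphi(y),
\]
and this equals $\beta^2f'$ at both endpoints.

Apply the Euler--Maclaurin formula with the periodic Bernoulli functions of $(y-y_1)/h$. The second Bernoulli function equals $1/6$ at the points $y_j$ and $-1/12$ at $0$ and $\pi$. The third vanishes at all these points. Hence
\begin{align}
\int_{-1}^{\tau_i}p-\sum_jK^0_{ij}w^0_jp(\tau_j)&=-\frac{h^2}{12}G'(y_i)-\frac{h^2}{24}G'(0)+\mathcal O(h^3\norm{G'''}_1),\label{eq:EM1}\\
\int_{-1}^1p-Q^0p&=\frac{h^2}{24}\big(G'(\pi)-G'(0)\big)+\mathcal O(h^3\norm{G'''}_1).\label{eq:EM2}
\end{align}

\emph{Step 2: the weights.} Let $p\in\PP_{2M-1}=\PP_{2m'+1}$. By \eqref{eq:bern} and \eqref{eq:EM2},
\[
\Big|\int_{-1}^1p-Q^0p\Big|\le\big(\beta^2/3+o(1)\big)h^2M^2\norm p_1 .
\]
Moreover, $\big|Q^0|p|-\norm p_1\big|\le h\norm{G'}_1=o(1)\norm p_1$. Thus $p\mapsto\int p-Q^0p$ has norm at most $\beta^2h^2M^2$ with respect to the discrete norm $Q^0|p|$. By the Hahn--Banach theorem, there are numbers $r_j$ with $|r_j|\le\beta^2h^2M^2$ such that the weights
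\[
w_j=(1+r_j)w_j^0
\]
are exact on $\PP_{2m'+1}$. For small $m/N$, they satisfy $0<w_j\le3h$.

\emph{Step 3: the main correction.} Define the antisymmetric matrix
\[
D_{ij}=\frac{h^2M^2}{192}\,\chi(\theta_i)\chi(\theta_j)\,d\big(M(\theta_j-\theta_i)\big).
\]
Let $p\in\PP_{m'}$, so that $f$ has degree at most $M$. We claim that, uniformly in $i$ with $\chi(\theta_i)\ne0$,
\begin{equation}\label{eq:riemann}
\sum_j\chi(\theta_j)d\big(M(\theta_j-\theta_i)\big)w_jp(\tau_j)
=\frac{\chi(\theta_i)}M\int_\Real d(x)f(\theta_i+x/M)\,dx+o(1)\norm p_1 .
\end{equation}
Indeed, replacing $w_j$ by $w_j^0$ costs $\mathcal O(h^2M^2)\norm p_1$. The resulting sum is a midpoint rule in $y$, and its integrand has total variation $\mathcal O(M)\norm p_1$ by \eqref{eq:bern}. Replacing the sum by the integral therefore costs $\mathcal O(hM)\norm p_1$. Since $d$ has compact support, replacing $\chi(\theta)$ by $\chi(\theta_i)$ costs $\mathcal O(1/M)\norm p_1$. For large $M$, the support of $d(M(\cdot-\theta_i))$ lies in $(0,\pi)$. This proves \eqref{eq:riemann}.

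Apply Lemma~\ref{lem:profile} to $u(x)=f(\theta_i+x/M)$, and use $\norm f\le M\norm p_1$ and $\chi\le2$. We obtain
\begin{equation}\label{eq:D}
\Big|\sum_jD_{ij}w_jp(\tau_j)+\frac{h^2}{12}\chi(\theta_i)^2f'(\theta_i)\Big|\le\Big(\frac{\beta^2}{48}+o(1)\Big)h^2M^2\norm p_1 .
\end{equation}
This also holds, trivially, if $\chi(\theta_i)=0$.

\emph{Step 4: exactness and overshoot.} The matrix $\tilde K=K^0+D$ satisfies \eqref{eq:commute}. We estimate its residual $e_i(p)$ on $\PP_{m'}$ from \eqref{eq:bern}, \eqref{eq:EM1} and \eqref{eq:D}. In units of $h^2M^2\norm p_1$, the contributions are bounded as follows:
\begin{itemize}
\item the uncancelled term $(h^2/12)(a^2-\chi^2)f'$ by $\beta^2/12$;
\item the term containing $G'(0)$ by $\beta^2/24$;
\item the change from $w^0$ to $w$ in \eqref{eq:EM1} by $\beta^2+o(1)$;
\item the error in \eqref{eq:D} by $\beta^2/48+o(1)$;
\item the term containing $\varphi''f$ and the remainder in \eqref{eq:EM1} by $o(1)$.
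\end{itemize}
Lemma~\ref{lem:exact} therefore applies with $\kappa=2\beta^2h^2M^2$. It gives a matrix $K=K^0+D+\Delta$ that satisfies item~1, with
\[
|\Delta_{ij}|\le4\beta^2A^2h^2M^2=\alpha h^2M^2/192 .
\]
In particular, $|K_{ij}-K_{ij}^0|\le Ch^2M^2\le1$ for small $m/N$. For $j>i$, the lower bound on $d$ yields
\[
1\ \ge\ K_{ij}\ \ge\ -\big((1+\alpha)^3+\alpha\big)\frac{\pi^2M^2}{192N^2}.
\]
By \eqref{eq:commute}, $K_{ii}=1/2$ and $K_{ji}=1-K_{ij}$. Since $M\le(1+2\alpha)m+3$, item~2 follows if $\alpha$ is small in terms of $\delta$.

\emph{Step 5: error and conditioning.} For $p=T_l$ with $l>m$, Bernstein's inequality gives $\norm{G'}+\norm{G''}\le Cl^2$. Stopping the Euler--Maclaurin expansion one step earlier shows that the left sides of \eqref{eq:EM1} and \eqref{eq:EM2} are $\mathcal O(h^2l^2)$. Passing from $K^0$ and $w^0$ to $K$ and $w$ adds $\mathcal O(h^2m^2)$. The state and quadrature errors on $T_l$ are thus $\mathcal O(h^2l^2)$ for $l>m$, and they vanish for $l\le m$.

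The Chebyshev coefficients of $v\in\mathcal A_\rho$ are at most $2\rho^{-l}$ in modulus. Both errors on $\mathcal A_\rho$ are therefore $\mathcal O(h^2m^2\rho^{-m})$. By \eqref{eq:commute},
\[
\sum_iK_{ij}w_iv(\tau_i)=Qv-\sum_iB_{ji}v(\tau_i),
\]
so the control error is at most the sum of the other two. This proves item~3.

Finally, $|K_{ij}|\le2$ and $\sum_jw_j=2$ give $\sum_{i,j}B_{ij}^2\le4N\sum_jw_j^2\le24\pi$. The singular values of $[I,\,-B]$ thus lie in $[1,\sqrt{1+24\pi}\,]$. This completes item~4.
\end{proof}

\section{The Sharp Trade-Off and Its Covector Mapping Theorem}

\subsection{The Least Overshoot at a Given Accuracy}

\begin{theorem}[Sharp Gibbs Barrier]\label{thm:main}
Fix $\rho>1$, and let $L=\log_\rho(1/(N^2\varepsilon))$. If $L\to\infty$ and $L/N\to0$, then
\[
\Gamma(N,\varepsilon)=(1+o(1))\,\frac{\pi^2}{192}\Big(\frac LN\Big)^2 .
\]
The same formula holds if the infimum is restricted to schemes that satisfy \eqref{eq:commute}.
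\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, fix $\delta>0$ and apply Theorem~\ref{thm:upper} with $m=\lceil(1+\delta)L\rceil$. For large $L$, we have $Cm^2\rho^{-m}\le\rho^{-L}$, so the error is at most $\varepsilon$. The overshoot is at most $((1+\delta)^3+o(1))(\pi^2/192)(L/N)^2$. Let $\delta\to0$.
\end{proof}

\begin{remark}
The following special cases illustrate the results:
\begin{enumerate}
\item An error of $N^{-p}$ with fixed $p>2$ is possible with overshoot of order $(\log N/N)^2$, and no smaller order is possible.
\item An error of $\rho^{-N/\log N}$ is possible with overshoot of order $1/\log^2N$. Superalgebraic convergence is thus compatible with an overshoot that tends to zero.
\item An error of $\rho^{-\vartheta N}$ with fixed $0<\vartheta\le1$ forces an overshoot of at least $0.049\vartheta^2$ for large $N$.
\item If a fixed overshoot $g$ is tolerated, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the best geometric rate is $\rho^{-\vartheta N}$ with $\vartheta\sim(8\sqrt3/\pi)\sqrt g\approx4.41\sqrt g$ as $g\to0$.
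\end{enumerate}
\end{remark}

\subsection{Convergence at Extremals of Nonlinear Problems}

The accuracy of the constructed schemes extends beyond the test problems. Consider
\[
(P):\quad\text{minimize }E(x(-1),x(1))\quad\text{subject to}\quad\dot x=f(x,u),\quad e(x(-1),x(1))=0 ,
\]
where $x$, $u$ and $e$ are vectors and the data are of class $C^3$. Let $(P^N_a)$ be its discretization by \eqref{eq:disc}. Put $H=\lambda^Tf$ and $\overline E=E+\nu^Te$.

\begin{theorem}[Covector Mapping and Convergence Theorem]\label{thm:cmp}
Assume the following:
\begin{enumerate}
\item $(x,u,\lambda,\nu)$ is a normal extremal of $(P)$ with continuous control, and $\partial_u^2H$ is invertible along it.
\item The linearization of the Pontryagin boundary value problem at this extremal has only the zero solution.
\item Each component of $\dot x$ and $\dot\lambda$ is a constant multiple of a function in $\mathcal A_\rho$.
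\item The scheme is that of Theorem~\ref{thm:upper}, with $\delta$ fixed and $m\ge m_0$.
\end{enumerate}
Then the Karush--Kuhn--Tucker conditions for $(P^N_a)$ coincide with the Birkhoff discretization of the Pontryagin problem. If $m/N$ is sufficiently small, they have a solution whose nodal states, controls and costates differ from the extremal by $\mathcal O(m^2\rho^{-m}/N^2)$.
\end{theorem}

\begin{proof}
We use the weighted Lagrangian of \cite{ross},
\[
\overline E+\sum_iw_i\Omega_i^T\Big(X_i-x^a-\sum_jB_{ij}V_j\Big)+\sum_jw_j\Lambda_j^T\big(f(X_j,U_j)-V_j\big)+(\lambda^b)^T\Big(x^a+\sum_jw_jV_j-x^b\Big).
\]
Put $\lambda^a=\lambda^b-\sum_iw_i\Omega_i$. Stationarity in $X$, $U$, $x^a$ and $x^b$ gives
\[
\Omega_j=-\partial_xH,\qquad\partial_uH=0,\qquad\lambda^a=-\partial_{x^a}\overline E,\qquad\lambda^b=\partial_{x^b}\overline E,
\]
where $H$ is evaluated at $(X_j,U_j,\Lambda_j)$. Stationarity in $V$, together with \eqref{eq:commute}, gives
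\[
\Lambda_j=\lambda^b-\sum_iK_{ij}w_i\Omega_i=\lambda^a+\sum_iB_{ji}\Omega_i .
\]
This proves the first assertion.

Near the extremal, eliminate $u$ from $\partial_uH=0$ and put $z=(x,\lambda)$. The continuous problem takes the form $\dot z=\Phi(\tau,z)$, $c(z^a,z^b,\nu)=0$, where $\Phi$ is $C^2$ in $z$ and $c$ is $C^2$. The discrete problem becomes
\[
Z_i=z^a+\sum_jB_{ij}\Phi(\tau_j,Z_j),\qquad z^b=z^a+\sum_jw_j\Phi(\tau_j,Z_j),\qquad c(z^a,z^b,\nu)=0 .
\]
By assumption~3 and Theorem~\ref{thm:upper}, the sampled extremal satisfies these equations with residual $\mathcal O(m^2\rho^{-m}/N^2)$ in the maximum norm.

Partition $[-1,1]$ into consecutive cells $J_j$ of length $w_j$, and identify nodal vectors with step functions. Then $B$ extends to the integral operator on $L^\infty$ whose kernel is $K_{ij}$ on $J_i\times J_j$. Put $\zeta=1/N+(m/N)^2$. By item~4 of Theorem~\ref{thm:upper}, this operator is within $\mathcal O(\zeta)$ of $y\mapsto\int_{-1}^\tau y$ in operator norm. Exactness on constants shows that every point of $J_j$ is within $\mathcal O(\zeta)$ of $\tau_j$.

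As $m/N\to0$, the extended Jacobian therefore converges in operator norm to the linearization of the continuous problem in integral form. That linearization is invertible by assumption~2 and the Fredholm alternative. The extended Jacobian maps step functions to step functions, so the discrete Jacobian has a uniformly bounded inverse. The second derivatives of the discrete equations are uniformly bounded, because $\sum_j|B_{ij}|\le4$. The Newton--Kantorovich theorem gives a solution at a distance bounded by a constant times the residual. The controls inherit this bound, being Lipschitz functions of $Z_j$.
\end{proof}

\section{Conclusions}

The freedom to choose the grid and the basis does not remove the Gibbs phenomenon from a Birkhoff method. For the waypoint problems considered here, the optimal nodal controls are the rows of the Birkhoff matrix divided by the weights. Keeping them within the range of the exact control limits a scheme with positive weights to second order. Between second-order and geometric convergence, the least overshoot is asymptotically $(\pi^2/192)(L/N)^2$. Requiring an exact covector mapping and a bounded condition number does not raise this constant.

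Two questions remain open. When $L/N$ tends to a fixed positive number, we have proved a lower bound but have not identified the exact optimum. Also, the matrices constructed here are dense, and we have not shown that they can be applied by a fast transform.

\end{document}
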